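# On the Big-M Needed to Estimate Robustness of Linear Classifiers on Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a dataset to targeted label poisoning is the least number of flips after which some linear classifier fits the data and gives a target point the attacker's label. Gupta et al. (2025) bound it from below with big-M integer programs, assuming that the range $R=M/\epsilon$ of the program is large enough. We determine how large it must be for $d$ binary features.

A classical bound makes the program exact at $R=d^{(1/2+o(1))d}$. We prove that this exponent cannot be lowered even for a rough estimate. For every fixed $0<c<1/2$ and all large $d$, there is a separable dataset with $m$ points and robustness $1$ on which the program returns at least $(1/2-o(1))m$ whenever $2\le R\le d^{cd}$.

The reason is an average-case form of Håstad's lower bound on weights, for which we find the exact exponent. In the worst case over separable distributions on $\{0,1\}^d$, with no target constraint, the best accuracy attainable with integer weights at most $d^{cd}$ is $1/2+d^{\,c-1/2+o(1)}$.

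## Introduction

*Targeted label poisoning* changes training labels in order to control the prediction at one test point. Gupta et al. (2025) measure a dataset's resistance to it by the number of labels that must change. For linear classifiers, they prove that the associated decision problem is NP-complete, using only binary features. They then obtain a lower bound by splitting the data into random blocks, solving a mixed-integer linear program (MILP) on each block, and adding the optima.

The MILP sees only classifiers whose scores on the training points lie between $\epsilon$ and $M-\epsilon$ in absolute value. Its validity therefore rests on an assumption about the range $M/\epsilon$, which their implementation sets to $10^{13}$. It has long been known that representing a linear classifier *exactly* can require enormous weights. However, the output is only an estimate, and one might hope that a moderate range costs only a few extra errors. This suggests the following question.

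> *How far can the range be reduced if the MILP need only be approximately right?*

For binary features, the exponent cannot be reduced at all. For example, take $M/\epsilon=d^{0.49d}$ with $d$ large. We construct a dataset for which one flip suffices, while the MILP reports that almost half of the labels must be flipped.

This paper makes three contributions, for fixed $0<c<1/2$ and $d\to\infty$. First, we construct a separable distribution on $\{0,1\}^d$ on which every classifier with integer weights at most $d^{cd}$ has accuracy at most $1/2+d^{\,c-1/2+o(1)}$. Second, we show that, without a target constraint, such weights attain accuracy $1/2+d^{\,c-1/2-o(1)}$ on every separable distribution on the cube. Third, we deduce a sharp threshold for the range of the MILP, which also applies to the partition bound with blocks of at least $d^2$ points.

These results quantify the range assumption of Gupta et al. They do not contradict the guarantee proved under that assumption. They are worst-case statements and say nothing about particular benchmarks.

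## Related Work

Every linear classifier on $\{0,1\}^d$ can be written with integer weights at most $d^{(1/2+o(1))d}$ (Muroga, Toda, and Takasu 1961). Håstad (1994) proved a matching lower bound when $d$ is a power of two, and Alon and Vu (1997) extended it to all $d$. These are the closest earlier results. They concern exact representation, and their proofs use a chain of inequalities in which every link must hold. Our lower bound keeps their exponent while allowing any constant error below $1/2$. We know of no earlier lower bound of the form $2^{\omega(d)}$ for constant error.

Under the uniform distribution, polynomial weights suffice for any constant error (Servedio 2007). Diakonikolas and Servedio (2013) extended this to several other well-behaved distributions. For arbitrary distributions, Goldmann, Håstad, and Razborov (1992) showed that every linear classifier is a majority of polynomially many classifiers of polynomial weight. Hence polynomial weights give an inverse-polynomial advantage over guessing. We determine the best advantage between their regime and the exact one. Ben-David et al. (2012) compare convex training with the best classifier of bounded range, whereas we ask how good that classifier itself can be.

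Our proofs borrow several ideas. The construction uses the matrices of Alon and Vu as a black box. It protects linear computations by checksums (Huang and Abraham 1984) and detects sparse errors by random linear measurements (Candès and Tao 2005). Hiding a label behind a random sum of equations appears in the hardness reduction of Guruswami and Raghavendra (2009). The upper bound combines periodic functions of a linear form, as in Goldmann, Håstad, and Razborov, with simultaneous Diophantine approximation, as in Frank and Tardos (1987).

## Problem Setting

### Preliminaries

Features lie in $\{0,1\}^d$ and labels in $\{+1,-1\}$. A linear classifier is $f(x)=\operatorname{sign}(w\cdot x+b)$, with $\operatorname{sign}(0)=+1$. It has *weight at most $W$* if $b$ and all $w_i$ are integers of absolute value at most $W$.

A distribution $\mu$ on labeled points is *separable* if some linear classifier is correct with probability $1$. The *advantage* of $f$ is $\Pr_\mu[f(x)=y]-1/2$. Let $\gamma(d,W)$ be the infimum, over separable $\mu$, of the largest advantage of a classifier of weight at most $W$.

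We use three known facts.

**Fact 1** (Muroga, Toda, and Takasu 1961). For every linear classifier $f$ there is an affine function $g$ with $1\le f(x)g(x)\le(d+1)^{(d+3)/2}$ on $\{0,1\}^d$.

**Fact 2** (Alon and Vu 1997). The largest absolute value of an entry of $A^{-1}$, over invertible $A\in\{0,1\}^{h\times h}$, is $h^{(1/2+o(1))h}$.

**Fact 3** (Erdős 1945). Let $C_1,\dots,C_N$ be reals with $|C_i|>\tau>0$, and let $\xi_i\in\{0,1\}$ be independent fair bits. Then $\sum_i\xi_iC_i$ lies in a given closed interval of length $\tau$ with probability at most $\binom{N}{\lfloor N/2\rfloor}2^{-N}\le(N+1)^{-1/2}$.

### Robustness

Let $\mathcal D=((x_i,y_i))_{i\in[m]}$ be a dataset, with repetitions allowed. Let $(x_t,y_t)$ be a target with $x_t\in\{0,1\}^d$ different from every $x_i$. The *robustness* $r$ is the least number of training errors of a linear classifier with $f(x_t)=y_t$. Equivalently, it is the least number of flips that makes the data and the target jointly separable.

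### The Big-M Program

Put $R=M/\epsilon\ge2$. After division by $\epsilon$, the MILP of Gupta et al. minimizes the number of $i$ with $y_ig(x_i)<0$ over affine functions $g$ satisfying

$$y_tg(x_t)\ge1,\qquad 1\le|g(x_i)|\le R-1\quad(i\in[m]).$$

Call its optimum $r_R$. The constant $g=y_t$ is feasible, $r_R\ge r$, and $r_R$ is non-increasing in $R$. The *partition bound* $\check r_R$ is the sum of these optima over a uniformly random partition into $k$ equal blocks. For $k=1$ it equals $r_R$.

If $R\ge2d$, the function $y_t(1-2\|x-x_t\|_1)$, which is affine on the cube, is also feasible. It labels every training point $-y_t$. Taking the better of the two feasible functions on each block gives $\check r_R\le m/2$.

## Robustness with Bounded Range

Our main result determines the trade-off between weight and accuracy.

**Theorem 1.** *For every fixed $0<c<1/2$, as $d\to\infty$,*

$$\gamma(d,d^{cd})=d^{\,c-1/2+o(1)}.$$

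It implies that, at exponent $1/2$, the MILP passes from nearly its largest possible error to exactness.

**Theorem 2.** *Consider datasets with $d$ binary features.*

*(a) If $R\ge1+(d+1)^{(d+3)/2}$, then $r_R=r$ and $\check r_R\le r$ for every dataset and target.*

*(b) Fix $c,\alpha>0$ with $c+\alpha<1/2$, and let $d$ be sufficiently large. For every $k\ge1$ and every multiple $m$ of $k$ with $m/k\ge d^2$, there are a separable dataset of size $m$ and a target such that $r=1$ and*

$$\mathbb E\,\check r_R\ge\left(\tfrac12-d^{-\alpha}\right)m\qquad\text{for all }2\le R\le d^{cd}.$$

Theorem 1 follows from the next two propositions, by letting $\beta$ increase to $1-2c$ and $c'$ increase to $c$.

**Proposition 1.** *Fix $0<\beta<1$. For all large $d$, there are a separable distribution and a number $W=d^{((1-\beta)/2+o(1))d}$ such that every classifier of weight less than $W$ has advantage at most $d^{-\beta/2+o(1)}$.*

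**Proposition 2.** *Fix $0<c'<c<1/2$. For all large $d$, every separable distribution admits a classifier of weight at most $d^{cd}$ and advantage $\Omega(d^{\,c'-1/2})$. The implied constant depends only on $c$ and $c'$.*

### Lower Bound on Weights via Fault-Tolerant Multipliers

We build linear equations in the weights that multiply a *signal* weight by a huge factor. The system is redundant, so a classifier with small weights and many large signals must violate many equations. A data point encodes its label in one signal coordinate and adds a random collection of equations. The equations contribute nothing to the score of the true classifier. For a classifier with small weights, they drown the signal.

**Rows and gates.** A *variable* is a coordinate, and we use the same symbol for a variable and its weight. A *row* is a set $S$ of variables. It stands for the equation $w(S)=0$, where $w(S)=\sum_{v\in S}w_v$. An *exact solution* satisfies all rows.

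Given $w$ and a tolerance $\tau>0$, a row is *violated* if $|w(S)|>\tau$. A *gate* is a finite set of rows with a probability distribution on them. It is *noisy* if its random row is violated with probability at least $\kappa$, a parameter fixed below. Otherwise it is *quiet*.

The first lemma turns integer equations into rows, and the second provides checksums. Both are proved in the Appendix.

**Lemma 1.** *An equation $\sum_vC_vw_v=0$ with integers $|C_v|<2^L$, $L\ge1$, can be compiled into $4L+1$ rows using $4L$ new variables, with two properties. Every solution of the equation extends to an exact solution of the rows. If no row is violated, then $|\sum_vC_vw_v|\le2^{L+2}\tau$.*

**Lemma 2.** *Let $1\le s\le N$ and $\rho\ge16s\ln(3N)$ be integers. There is $P\in\{0,1\}^{\rho\times N}$ with the following property for all $e\in\mathbb R^N$ and $\sigma>0$. If at most $s$ entries of $e$ and at most $\rho/4$ entries of $Pe$ exceed $\sigma$ in absolute value, then $\|e\|_\infty\le4N\sigma$.*

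**Parameters.** Throughout this subsection $d$ is large. Set

$$\lambda=\lceil\ln d\rceil,\qquad q=\lceil \exp\sqrt\lambda\,\rceil,\qquad \kappa=q^{-2},$$

$$K=\lfloor\beta\ln d/\ln q\rfloor,\qquad T=q^K,\qquad h=\lfloor(1-1/\lambda)d/T\rfloor.$$

Then $q=d^{o(1)}$ grows faster than every power of $\lambda$. Also $K=O(\sqrt\lambda)$, $T=d^{\beta-o(1)}$ and $h=d^{1-\beta+o(1)}$.

For $N\in\{q,h\}$, put $s_N=\lfloor N/\lambda^5\rfloor$ and $\rho_N=\lfloor N/\lambda^3\rfloor$. These satisfy the hypothesis of Lemma 2. Let $P^{(N)}$ be the resulting matrix, and write $s=s_q$.

By Fact 2, after permuting rows and columns, there is an invertible $A\in\{0,1\}^{h\times h}$ whose inverse has its largest entry in absolute value at position $(1,1)$, of size $h^{(1/2+o(1))h}$. Put

$$Q=-(A^{-1})_{11},\qquad Q_\ell=Q^{q^\ell},\qquad W=|Q_K|=|Q|^T.$$

Since $hT=(1-o(1))d$, we have $W=d^{((1-\beta)/2+o(1))d}$.

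**Multipliers.** A multiplier of level $\ell$ has an input variable $a$, an output variable $a'$, and one gate of its own. Its purpose is to enforce $a'=Q_\ell a$.

A multiplier of level $0$ has variables $a,v_1,\dots,v_h$, with output $a'=v_1$. Its $h$ *main rows* are the entries of

$$e=Av+(a,0,\dots,0)^\top.$$

Its *check rows* come from compiling the $\rho_h$ equations $P^{(h)}e=0$. Their coefficients lie in $[0,h]$, so we take $L=\lfloor\log_2h\rfloor+1$. The gate picks a uniform main row or a uniform check row, each with probability $1/2$.

A multiplier of level $\ell\ge1$ has new variables $a,a'$ and $q+\rho_q$ *children*, which are disjoint multipliers of level $\ell-1$. Denote their inputs and outputs by $(a_i,a_i')$ for $i\le q$ and $(\tilde a_j,\tilde a'_j)$ for $j\le\rho_q$. Compile the following equations with $L=1$:

$$a=a_1,\qquad a_i'=a_{i+1}\ \ (i<q),\qquad a_q'=a',$$

$$\tilde a_j=\sum_iP^{(q)}_{ji}a_i,\qquad \tilde a'_j=\sum_iP^{(q)}_{ji}a'_i\qquad(j\le\rho_q).$$

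The gate is uniform on the resulting rows.

Take one multiplier of level $K$, called the *root*. Give it a further variable $z$, the *signal*. Add to its gate the compiled equation $a=Dz$, where $D$ is the least power of two with $D\ge d^4$ and $2^L=2D$. The gate remains uniform on its rows.

By induction, every input value of a level-$\ell$ multiplier extends to an exact solution with $a'=Q_\ell a$. In particular, the whole system has an exact solution with $z=1$. Every gate of positive level has $O(q)$ rows, which is fewer than $1/\kappa$. Such a gate is therefore quiet only if none of its rows is violated.

Say that a multiplier *fails* if its own gate is noisy or at least $s$ of its children fail.

**Lemma 3.** *If a multiplier of level $\ell$ does not fail, then $|a'/Q_\ell-a|\le E_\ell\tau$, where $E_\ell=32h^3q^{3\ell}$. If the root does not fail and $|z|\ge10\tau$, then its output satisfies $|a'|\ge W|z|$.*

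*Proof.* At level $0$ the gate is quiet. So fewer than $2\kappa h\le s_h$ main rows are violated, and fewer than $2\kappa\rho_h(4L+1)\le\rho_h/4$ check rows are violated. By Lemma 1, all but at most $\rho_h/4$ entries of $P^{(h)}e$ have absolute value at most $8h\tau$. Lemma 2 gives $\|e\|_\infty\le32h^2\tau$. Now $a'-Qa=(A^{-1}e)_1$, and no entry of $A^{-1}$ exceeds $|Q|$ in absolute value. Hence $|a'/Q-a|\le32h^3\tau$.

At level $\ell\ge1$, each equation compiled with $L=1$ holds within $8\tau$. Put $e_i=a_i'/Q_{\ell-1}-a_i$ for $i\le q$. If child $i$ does not fail, then $|e_i|\le E_{\ell-1}\tau$. If the child with input $\tilde a_j$ does not fail, then

$$|(P^{(q)}e)_j|\le E_{\ell-1}\tau+16\tau\le2E_{\ell-1}\tau.$$

Fewer than $s\le\rho_q/4$ children fail, so Lemma 2 gives $\|e\|_\infty\le8qE_{\ell-1}\tau$. Write $a_{q+1}=a'$. Then $|a_{i+1}/Q_{\ell-1}-a_i|\le|e_i|+8\tau$ for all $i\le q$. Since $|Q_{\ell-1}|\ge1$, telescoping gives

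$$|a'/Q_\ell-a|\le8\tau+q(8qE_{\ell-1}+8)\tau\le E_\ell\tau.$$

At the root, Lemma 1 gives $|a-Dz|\le8D\tau$, so $|a|\ge D|z|/5$. Also $E_K=32(hT)^3\le32d^3$. Therefore $|a'|\ge W(D/5-4d^3)|z|\ge W|z|$. ∎

**Replication.** One noisy gate at the root can still defeat the system, so we make more copies of the higher levels. Assign each variable and gate the level of the multiplier that introduced it. A gate of level $\ell$ involves only variables of levels $\ell$ and $\ell-1$.

For every string $\omega\in[s]^\ell$, make one copy of each variable and gate of level $\ell$. Copy $\omega$ of a gate uses copy $\omega$ of its level-$\ell$ variables. For its level-$(\ell-1)$ variables, it uses the copy indexed by $\omega$ with the last letter removed.

Each $\omega\in[s]^K$, together with its prefixes, selects a complete copy of the original system, which we call a *lane*. Each lane has its own signal. The number of lanes is

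$$F=s^K\ge T(2\lambda^5)^{-K}=d^{\beta-o(1)}.$$

Giving all copies of a variable the same value yields an exact solution $w^*$ in which every signal equals $1$.

The replicated system fits in $d$ coordinates. Each level has at most $(q+\rho_q)^K=T(1+O(\lambda^{-2}))$ gates. A gate of level $0$ introduces $h+1+4L\rho_h=h(1+O(\lambda^{-2}))$ variables, and any other gate introduces $O(q)$. The total is at most

$$hT(1+O(\lambda^{-2}))+O(KqT)\le d.$$

Unused coordinates will be zero in every data point.

Call two gates *neighbors* if they share a variable. A gate can share variables only with $s$ copies of its parent, its $q+\rho_q$ children, and $s-1$ other copies of itself. It therefore has at most $\Delta=2q$ neighbors. Each signal belongs to exactly one gate.

**Lemma 4.** *Let $w$ be an integer vector with $\|w\|_\infty<W$. If $j$ signals have absolute value at least $10\tau$, then at least $j$ gates are noisy.*

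*Proof.* Each of these signals is a nonzero integer. By Lemma 3, the root fails in each of the corresponding $j$ lanes.

Give a noisy gate of level $\ell$ the cost $s^\ell$. By induction, a failing multiplier of level $\ell$ contains noisy gates of total cost at least $s^\ell$. The cost summed over all lanes is thus at least $js^K$. A gate of level $\ell$ lies in $s^{K-\ell}$ lanes, so each noisy gate contributes exactly $s^K$ to this sum. ∎

*Proof of Proposition 1.* Generate $(x,y)$ as follows, with all random choices independent.

1. Choose a uniform signal coordinate $z$ and a uniform label $y$.
2. Mark each gate with probability $1/\Delta$. A gate is *active* if it is marked, has no marked neighbor, and does not contain $z$.
3. For each gate $G$, draw its random row $S_G$ and a fair bit $\xi_G\in\{0,1\}$. Put $x^0=\sum_{G\text{ active}}\xi_G\mathbf 1_{S_G}$.
4. Output $x=x^0$ if $y=-1$, and $x=x^0+\mathbf 1_{\{z\}}$ if $y=+1$.

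Active gates share no variables and avoid $z$, so $x\in\{0,1\}^d$. Moreover $w^*\cdot x=(1+y)/2$. Hence $\operatorname{sign}(w^*\cdot x-1/2)$ is always correct.

Fix a classifier $(w,b)$ of weight less than $W$, and order the signals by decreasing $|w_z|$. Condition on $z$ being the $j$-th signal. If $w_z=0$, the conditional advantage is zero. Otherwise, since $y$ is independent of $x^0$, the conditional advantage is at most

$$\Pr\big[\,|w\cdot x^0+b|\le|w_z|\,\big].\tag{1}$$

Take $\tau=|w_z|/10$. By Lemma 4, at least $j-1$ noisy gates avoid $z$. Greedily select $n_0\ge(j-1)/(3\Delta^2)$ of them with pairwise disjoint closed neighborhoods. Each selected gate is active and draws a violated row with probability at least

$$\frac{\kappa}{\Delta}\Big(1-\frac1\Delta\Big)^{\Delta}\ge\frac{\kappa}{4\Delta}=:p.$$

These events are independent. If $N$ of them occur, then $N$ stochastically dominates $\mathrm{Bin}(n_0,p)$, so

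$$\mathbb E\frac1{N+1}\le\frac1{(n_0+1)p}\le\frac{12\Delta^3}{\kappa j}.$$

Condition on all marks, all rows, and the bits of all gates other than these $N$. The interval in (1) has length $20\tau$, so Fact 3 bounds its conditional probability by $20(N+1)^{-1/2}$. By Jensen's inequality, (1) is $O(q^{5/2}/\sqrt j)$. Averaging over $j\le F$ bounds the advantage by

$$O(q^{5/2}/\sqrt F)\le d^{-\beta/2+o(1)}.\qquad∎$$

### Upper Bound on Weights via Diophantine Approximation

We rescale the true weights so that they lie close to an integer vector, and then subtract that vector. The scores modulo $1$ are unchanged, but most scores now lie in a short interval. A periodic function of the score correlates with the label, and one of the thresholds that compose it gives the classifier.

*Proof of Proposition 2.* Put $n=d+1$ and $u=y(x,1)\in\{0,\pm1\}^n$. By Fact 1, some $\theta\in\mathbb R^n$ satisfies $1\le\theta\cdot u\le n^n$ almost surely. Fix a positive integer $J$ with $c'+1/J<c$, and put $B=n^{n/J}$ and $p=3^{-J}$.

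**Choosing a scale.** Split $[1,B^J]$ into $J$ consecutive intervals whose endpoints have ratio $B$. Number them from the top, and let $p_i$ be the probability that $\theta\cdot u$ lies in the $i$-th.

Since $\sum_{i\le J}2\cdot3^{i-1-J}<1$, there is a least $i$ with $p_i\ge2\cdot3^{i-1-J}$. The earlier intervals have total probability at most $3^{i-1-J}$. If $U$ is the upper endpoint of interval $i$, then

$$\Pr[U/B\le\theta\cdot u\le U]-\Pr[\theta\cdot u>U]\ge p.\tag{2}$$

**Subtracting an integer vector.** Put $\eta=n^{-c'}$ and $N=2\eta^{-n}$, and define

$$\mathcal K=\{v\in[-\eta,\eta]^n:\ \mathbb E(v\cdot u)^2\le\eta^2n\}.$$

This set is symmetric and convex. For $v$ uniform in the cube $[-\eta,\eta]^n$, the mean of $\mathbb E(v\cdot u)^2$ is at most $\eta^2n/3$. Markov's inequality gives $\operatorname{vol}\mathcal K\ge\frac23(2\eta)^n$. The symmetric convex body

$$\Big\{(j,\nu)\in\mathbb R\times\mathbb R^n:\ |j|\le N,\ \ \frac{j\theta}{4NU}-\nu\in\mathcal K\Big\}$$

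has volume $2N\operatorname{vol}\mathcal K>2^{n+1}$. By Minkowski's theorem it contains a nonzero integer point $(j,\nu)$. Since $\eta<1$, we have $j\ne0$, and by symmetry we may take $j\ge1$. Set

$$v=\frac{j\theta}{4NU}-\nu,\qquad \zeta=\frac1{4NB}.$$

If $\theta\cdot u\le U$, the fractional part of $v\cdot u$ lies in $(0,1/4]$. If also $\theta\cdot u\ge U/B$, it lies in $[\zeta,1/4]$.

**Truncating and rounding.** Let $\psi$ be the odd function of period $1$ given on $[0,1/2]$ by

$$\psi(\sigma)=\min\{\sigma/\zeta,\ 1,\ (1/2-\sigma)/\zeta\}.$$

By (2), $\mathbb E\,\psi(v\cdot u)\ge p$. Put $\Lambda=\lceil2\eta\sqrt{n/p}\,\rceil$ and $\phi=\psi\cdot\mathbf 1_{[-\Lambda,\Lambda]}$. The function $\phi$ is odd and $(1/\zeta)$-Lipschitz, and $\int|\phi'|=8\Lambda$.

Since $v\in\mathcal K$, we have $\Pr[|v\cdot u|>\Lambda]\le p/4$. Hence $\mathbb E\,\phi(v\cdot u)\ge3p/4$.

Round each entry of $v$ to the nearest multiple of $1/H$, where $H=\lceil2n/(p\zeta)\rceil$, and call the result $\tilde v$. This changes $v\cdot u$ by at most $p\zeta/4$. With $g(x)=\tilde v\cdot(x,1)$, oddness of $\phi$ gives $\mathbb E[y\,\phi(g(x))]\ge p/2$.

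**Choosing a threshold.** Since $\phi$ is Lipschitz with compact support,

$$\phi(g(x))=\frac12\int_{-\Lambda}^{\Lambda}\operatorname{sign}(g(x)-\sigma)\,\phi'(\sigma)\,d\sigma.$$

So some $\sigma\in[-\Lambda,\Lambda]$ satisfies $|\mathbb E[y\operatorname{sign}(g(x)-\sigma)]|\ge p/(8\Lambda)$.

The function $Hg$ takes integer values. Replacing $\sigma$ by $(\lceil H\sigma\rceil-\frac12)/H$ therefore changes no prediction and removes ties. One of the two functions $\pm2H(g-\sigma)$ now defines a classifier with integer coefficients and advantage at least $p/(16\Lambda)=\Omega(d^{\,c'-1/2})$. Its weight is at most

$$O(H\Lambda)=n^{(c'+1/J)n+O(1)}\le d^{cd}.\qquad∎$$

### The Partition Algorithm

*Proof of Theorem 2.* **(a)** Apply Fact 1 to a classifier attaining $r$. The resulting $g$ is feasible for the full MILP and for the MILP of every block. It makes $r$ errors in total. Thus $r_R=r$ and $\check r_R\le r$.

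**(b)** By monotonicity, it suffices to treat $R=d^{cd}$. Choose $c_1>c$ and $\alpha_1>\alpha$ with $c_1+\alpha_1<1/2$, and put $d'=d-2$. Apply Proposition 1 in dimension $d'$ with $2\alpha_1<\beta<1-2c_1$. This gives a distribution $\mu$ on which every classifier of weight at most $(d')^{c_1d'}$ has advantage at most $d^{-\alpha_1}$. It is separated by $f^*=\operatorname{sign}(w^*\cdot x-1/2)$.

Call the origin and the $d'$ unit vectors *anchors*, and label them by $f^*$. Let $\mu'$ draw a uniform anchor with probability $d^{-1/2}$, and draw from $\mu$ otherwise.

The dataset consists of $m-3$ independent samples from $\mu'$, each padded with two zeros, together with

$$(0,-1),\qquad(\mathbf 1_{\{d-1\}},+1),\qquad(\mathbf 1_{\{d\}},+1).$$

The target is $x_t=\mathbf 1_{\{d-1,d\}}$ with $y_t=-1$.

Extending $w^*$ by the weights $(1,1)$ separates the data. Every separating affine function has

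$$g(x_t)=g(\mathbf 1_{\{d-1\}})+g(\mathbf 1_{\{d\}})-g(0)>0,$$

so $r\ge1$. Extending $w^*$ by $(1,-1)$ gives the target the label $-1$ and makes one error. Hence $r=1$.

Fix a partition of the indices. A block contains $n\ge m/k-3\ge d^2-3$ sampled points. We discard two unlikely events.

- The block misses an anchor. This has probability at most $d(1-d^{-3/2})^n=o(1/d)$.
- Some linear classifier has an error rate on these $n$ points that differs from its error under $\mu'$ by more than $d^{-\alpha_1}$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi 1996, Theorem 12.5), this has probability at most $8(n+1)^d\exp(-nd^{-2\alpha_1}/32)$. This is $o(1/d)$ because $\alpha_1<1/2$.

Suppose neither event occurs, and let $g=w\cdot x+b$ be feasible for the block's MILP. The anchors force $|b|\le R$ and $|w_i|\le2R$ for $i\le d'$. Multiply these coefficients by $d$ and round them to integers. On the sampled points, the scores have absolute value at least $d$ before rounding, and rounding changes them by at most $d/2$. So no prediction on them changes.

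The rounded classifier has weight at most $2dR+1\le(d')^{c_1d'}$. Its error under $\mu'$ is therefore at least $1/2-O(d^{-\alpha_1})$. It follows that the block's optimum is at least $(1/2-O(d^{-\alpha_1}))m/k$.

Now sum over the blocks and average over both the data and the partition. The mean of $\check r_R$ is at least $(1/2-O(d^{-\alpha_1}))m\ge(1/2-d^{-\alpha})m$. Some fixed dataset attains at least this mean over the partition. ∎

## Conclusion and Future Work

On binary features, the range $d^{(1/2+o(1))d}$ that makes the robustness MILP exact is also needed, in the worst case, to keep its error below $0.49m$. Below this threshold, Theorem 1 gives the exact exponent of the advantage that bounded weights can guarantee.

Two questions remain. Proposition 2 imposes no target constraint, so we have not shown that the term $d^{-\alpha}$ in Theorem 2(b) is optimal. The $o(1)$ terms of our construction also decay slowly, and it would be useful to have comparable examples in dimensions that arise in practice.

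## Appendix

### Remaining Proofs

*Proof of Fact 1.* We include the standard argument for the form used here. Raising the bias slightly removes ties, so the polyhedron

$$\{\theta:\ f(x)\,\theta\cdot(x,1)\ge1\ \text{ for all }x\in\{0,1\}^d\}$$

is nonempty. It contains no line, so it has a vertex. The vertex solves a nonsingular system of $d+1$ equations with coefficients in $\{0,\pm1\}$ and right-hand sides $1$. By Cramer's rule and Hadamard's inequality, its entries have absolute value at most $(d+1)^{(d+1)/2}$. Each score is a sum of at most $d+1$ entries. ∎

*Proof of Lemma 1.* By binary expansion, write

$$C=\sum_{i=0}^{L-1}2^i\big(\mathbf 1_{V_i^+}-\mathbf 1_{V_i^-}\big).$$

For $0\le i<L$, introduce variables $n_i,u_i,u_i',u_i''$ and the four rows

$$V_i^-\cup\{n_i\},\qquad\{u_i,u_i'\},\qquad\{u_i,u_i''\},\qquad V_i^+\cup\{n_i,u_i,u'_{i+1},u''_{i+1}\},$$

omitting $u_L'$ and $u_L''$. Add the final row $\{u_0\}$, and put $u_L=0$.

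For any values of the original variables, the first $4L$ rows can be solved exactly, starting from $i=L-1$. They imply

$$w(V_i^+)-w(V_i^-)+u_i-2u_{i+1}=0.\tag{3}$$

Multiplying by $2^i$ and summing gives $C\cdot w+u_0=0$. So the final row holds whenever $C\cdot w=0$.

The left side of (3) is a signed sum of at most four row sums. If no row is violated, it has absolute value at most $4\tau$. Hence

$$|C\cdot w|\le4(2^L-1)\tau+|u_0|\le2^{L+2}\tau.\qquad∎$$

*Proof of Lemma 2.* Let $\mathcal N$ be the set of vectors $v$ with $\|v\|_\infty=1$ and at most $s$ nonzero entries, all multiples of $1/(2s)$. Then $|\mathcal N|\le N^s(4s+1)^s\le(5N^2)^s$.

Choose $P$ uniformly at random, and fix $v\in\mathcal N$. Flipping a bit of a row of $P$ at a position where $|v_i|=1$ changes that row's product with $v$ by $1$. So each entry of $Pv$ independently has absolute value at least $1/2$ with probability at least $1/2$. By Hoeffding's inequality, the probability that at most $\rho/4$ entries do so is at most

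$$\exp(-\rho/8)\le(9N^2)^{-s}.$$

By a union bound, we can fix a $P$ for which this happens for no $v\in\mathcal N$.

Now let $v\ne0$ be any vector with at most $s$ nonzero entries. Rounding $v/\|v\|_\infty$ to $\mathcal N$ moves it by at most $1/4$ in $\ell_1$ norm. Hence more than $\rho/4$ entries of $Pv$ have absolute value at least $\|v\|_\infty/4$.

Given $e$ as in the lemma, let $v$ keep the entries of $e$ that exceed $\sigma$ in absolute value and be zero elsewhere. If $v=0$, the conclusion holds. Otherwise, some index $j$ has both $|(Pv)_j|\ge\|v\|_\infty/4$ and $|(Pe)_j|\le\sigma$. Since $\|e-v\|_1\le(N-1)\sigma$, we obtain $\|e\|_\infty=\|v\|_\infty\le4N\sigma$. ∎
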